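\documentclass[review]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}

\title{A short convergence proof for the Kaczmarz two-point gradient-$\Theta$ method under the tangential cone condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhu, Liu and Zhong introduced a two-point gradient method of Kaczmarz type, with a strongly convex penalty $\Theta$, for acousto-electric tomography. We give a short proof of their convergence theorem under the hypotheses that their argument uses. These are a local tangential cone condition for continuously differentiable operators, together with coupling, stability and summability conditions on the combination parameters. The usual Cauchy sequence argument is replaced by one application of dominated convergence. The proof also shows that summability is unnecessary when the parameters are bounded. An example shows that the stability condition cannot simply be omitted.
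\end{abstract}
\maketitle

\section{Introduction}

Images of the electrical conductivity help to distinguish biological tissues, but boundary measurements determine them very unstably. Acousto-electric tomography (AET) uses ultrasound to obtain interior data \cite{ABCTF}. The data are the power densities $H_i(\sigma)=\sigma|\nabla u_i|^2$, where $u_i$ solves $\nabla\cdot(\sigma\nabla u_i)=0$ in a domain $\Omega$ with the $i$th boundary current. The conductivity $\sigma$ is thus a solution of a nonlinear system
\begin{equation}\label{eq:system}
H_i(\sigma)=y_i,\qquad i=0,\dots,I-1,
\end{equation}
for which one only knows data $y_i^\delta$ with $\|y_i^\delta-y_i\|\le\delta$. Nonsmooth penalties such as total variation are used to preserve the jumps of $\sigma$ \cite{AJJK}.

Iterative methods for such problems have a well developed theory. Hanke, Neubauer and Scherzer \cite{HNS} analyzed the Landweber iteration under the tangential cone condition. A Kaczmarz version that skips equations with small residual was studied in \cite{HLS}, and Jin and Wang \cite{JW} incorporated a convex penalty $\Theta$. Hubmer and Ramlau \cite{HR} introduced the two-point gradient (TPG) method, which adds an extrapolation step, and Zhong, Wang and Jin \cite{ZWJ} extended it to convex penalties. Zhu, Liu and Zhong \cite{ZLZ} combined these ingredients for AET. Their main result, \cite[Theorem 3.8]{ZLZ}, states that the stopped iterates converge to a solution as $\delta\to0$, in norm and in Bregman distance.

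Two steps of that proof are left to \cite{JW}. The first is a convergence criterion with four hypotheses \cite[Proposition 3.6]{JW}, which is also the basis of \cite{ZWJ} and whose proof occupies a separate section of \cite{JW}. The second is the passage from exact to noisy data \cite[Theorem 3.9]{JW}. The criterion descends from the Cauchy sequence argument of \cite{HNS}. That argument was streamlined in \cite{LS} for the quadratic penalty without extrapolation, and it remains in use in recent work such as \cite{GLT}.

In this paper we prove the theorem without the criterion and without any Cauchy estimate. We take a weak cluster point $\sigma^*$ of iterates with smallest residual and write out the definition of the Bregman distance,
\[
D_{\xi_k}\Theta(\sigma^*,\sigma_k)=\Theta(\sigma^*)-\Theta(\sigma_k)+\langle\xi_0,\sigma_k-\sigma^*\rangle
+\sum_{j=1}^k\langle\xi_j-\xi_{j-1},\sigma_k-\sigma^*\rangle .
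\]
Lower semicontinuity controls the first difference, and each pairing tends to zero by weak convergence. All that is needed is a summable bound for the terms of the sum. Under the summability condition of \cite{ZLZ} this bound follows directly from the cone condition. For bounded combination parameters it follows from the monotonicity estimate, so the summability condition, which also appears in \cite{HR,ZWJ}, can then be dropped. The noisy case takes one further inequality, with no distinction between bounded and unbounded stopping indices.

Several ingredients are known, and we reprove them to keep the paper self-contained. The monotonicity estimate is that of \cite{HR,ZWJ,ZLZ}. The use of indices of smallest residual and the linear description of the solution set go back to \cite{HNS}. The estimates \eqref{eq:residual} and \eqref{eq:cross} follow \cite{JW}, where the importance of $\langle\xi_k,\sigma_k-\sigma^*\rangle$ is pointed out. That the iteration becomes stationary once it stops was observed in \cite{HLS}. Combining a weak cluster point with lower semicontinuity is the standard device of variational regularization. Finally, Jin and Huang \cite{JH} use a recursion similar to \eqref{eq:recursion} in their analysis of a heavy ball method for a single equation.

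Section 2 lists the facts from convex analysis that we use. Section 3 describes the method and contains the whole convergence proof. Section 4 compares our hypotheses with those of \cite{ZLZ} and gives the example.

\section{Preliminaries}

Let $\X$ be a real reflexive Banach space and let $\Y_0,\dots,\Y_{I-1}$ be uniformly smooth Banach spaces. This includes the spaces $\X=L^2(\Omega)$ and $\Y_i=L^{q/2}(\Omega)$, $q>2$, of \cite{ZLZ}. The normalized duality mapping $J:\Y_i\to\Y_i^*$ is single valued and continuous, with $\langle Jr,r\rangle=\|r\|^2$ and $\|Jr\|=\|r\|$.

Let $\Theta:\X\to(-\infty,\infty]$ be proper and lower semicontinuous, with effective domain $\D(\Theta)$. We assume that it is strongly convex: for some $c_0>0$,
\[
\Theta(sx+(1-s)\bar x)+c_0s(1-s)\|x-\bar x\|^2\le s\Theta(x)+(1-s)\Theta(\bar x)
\]
for all $x,\bar x\in\X$ and $0<s<1$. Then $\Theta$ is weakly lower semicontinuous. Its conjugate $\Theta^*$ is finite and Fr\'echet differentiable on $\X^*$, and $\nabla\Theta^*$ is Lipschitz with constant $1/(2c_0)$ \cite[Corollary 3.5.11]{Z}. The point $\sigma=\nabla\Theta^*(\xi)$ is the minimizer of $\Theta-\langle\xi,\cdot\rangle$.

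For $\hat\sigma\in\D(\Theta)$ we regard the Bregman distance as a function of $\xi$ alone. With $\sigma=\nabla\Theta^*(\xi)$, put
\begin{equation}\label{eq:E}
E_{\hat\sigma}(\xi):=D_\xi\Theta(\hat\sigma,\sigma)=\Theta(\hat\sigma)-\Theta(\sigma)+\langle\xi,\sigma-\hat\sigma\rangle .
\end{equation}
Strong convexity gives
\begin{equation}\label{eq:lower}
E_{\hat\sigma}(\xi)\ge c_0\|\sigma-\hat\sigma\|^2 .
\end{equation}
Since $E_{\hat\sigma}(\xi)=\Theta(\hat\sigma)+\Theta^*(\xi)-\langle\xi,\hat\sigma\rangle$, the function $E_{\hat\sigma}$ is continuous and has the Lipschitz gradient $\nabla\Theta^*-\hat\sigma$. Hence
\begin{equation}\label{eq:upper}
E_{\hat\sigma}(\xi+h)\le E_{\hat\sigma}(\xi)+\langle h,\sigma-\hat\sigma\rangle+\frac{\|h\|^2}{4c_0},\qquad h\in\X^*.
\end{equation}

\section{The TPG-$\Theta$ method of Kaczmarz type}

Fix $\xi_0\in\X^*$ and $\sigma_0=\nabla\Theta^*(\xi_0)$. Let $B_s$ be the closed ball of radius $s$ about $\sigma_0$. The only properties of the operators $H_i$ that we use are the following.

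\begin{assumption}\label{ass}
There are $\rho,C_H>0$ and $0\le\eta<1$ such that:
\begin{enumerate}
\item the system \eqref{eq:system} has a solution $\sigma^\dag\in\D(\Theta)$ with $D_{\xi_0}\Theta(\sigma^\dag,\sigma_0)\le c_0\rho^2$;
\item each $H_i:B_{3\rho}\to\Y_i$ is continuously Fr\'echet differentiable;
\item for all $\sigma,\bar\sigma\in B_{3\rho}$ and all $i$, we have $\|H_i'(\sigma)\|\le C_H$ and
\[
\|H_i(\sigma)-H_i(\bar\sigma)-H_i'(\bar\sigma)(\sigma-\bar\sigma)\|\le\eta\|H_i(\sigma)-H_i(\bar\sigma)\| .
\]
\end{enumerate}
\end{assumption}

Let $\M$ be the set of solutions of \eqref{eq:system} in $B_{2\rho}\cap\D(\Theta)$. By \eqref{eq:lower} we have $\sigma^\dag\in B_\rho$, so $\sigma^\dag\in\M$. By (iii),
\begin{equation}\label{eq:cone}
(1-\eta)\|H_i(\sigma)-H_i(\bar\sigma)\|\le\|H_i'(\bar\sigma)(\sigma-\bar\sigma)\|\le(1+\eta)\|H_i(\sigma)-H_i(\bar\sigma)\| ,
\end{equation}
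and in particular $H_i$ is Lipschitz on $B_{3\rho}$.

We give step $i$ of sweep $n$ the single index $k=nI+i$, and read the subscripts of $H$, $y$ and $y^\delta$ modulo $I$. Starting from $\xi_{-1}=\xi_0$, and with combination parameters $\lambda_k\ge0$, the method computes
\begin{equation}\label{eq:method}
\begin{aligned}
d_k&=\xi_k-\xi_{k-1}, & \zeta_k&=\xi_k+\lambda_kd_k, & z_k&=\nabla\Theta^*(\zeta_k),\\
r_k&=H_k(z_k)-y_k^\delta, & v_k&=H_k'(z_k)^*Jr_k, & \xi_{k+1}&=\zeta_k-t_kv_k,
\end{aligned}
\end{equation}
and $\sigma_k=\nabla\Theta^*(\xi_k)$. For constants $\bar\mu_0,\bar\mu_1>0$ and $\tau>1$, the step size is
\begin{equation}\label{eq:step}
t_k=\begin{cases}\min\{\bar\mu_0\|r_k\|^2/\|v_k\|^2,\ \bar\mu_1\},&\|r_k\|>\tau\delta,\\ 0,&\|r_k\|\le\tau\delta,\end{cases}
\end{equation}
where the quotient is $+\infty$ if $v_k=0$. Every nonzero $t_k$ is at least $t_*:=\min\{\bar\mu_0/C_H^2,\bar\mu_1\}$. For $\delta>0$, let $n_\delta$ be the first sweep in which all step sizes vanish. The output is the iterate with index $N_\delta=n_\delta I$. Exact data correspond to $\delta=0$. We attach a superscript $\delta$ to the iterates only when noise levels are compared.

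This is Algorithm 1 of \cite{ZLZ}. There it is written with the duality mapping $J_pr=\|r\|^{p-2}Jr$, $p=q/2$, and the step size $\mu_k=t_k\|r_k\|^{2-p}$. The exponent cancels, since $\mu_kJ_pr_k=t_kJr_k$ and $\mu_k\|r_k\|^p=t_k\|r_k\|^2$. In our notation, the requirements of \cite{ZLZ} on the parameters are
\begin{equation}\label{eq:c1}
c_1:=1-\eta-\frac{1+\eta}{\tau}-\frac{\bar\mu_0}{4c_0}>0
\end{equation}
and the coupling condition
\begin{equation}\label{eq:coupling}
\frac{\lambda_k^2+\lambda_k}{4c_0}\|d_k\|^2\le\min\Big\{c_0\rho^2,\ \frac{c_1}{\nu}\,t_k\|r_k\|^2\Big\},\qquad k\ge0,
\end{equation}
where $\nu>1$ does not depend on $k$ or $\delta$.

\subsection{Monotonicity}

Let $\delta\ge0$ and $\hat\sigma\in\M$. Write $E=E_{\hat\sigma}$ and $a_k=E(\xi_{k-1})-E(\xi_k)$, so that $a_0=0$. Apply \eqref{eq:upper} at $\xi_k$ with $h=\lambda_kd_k$, and add $\lambda_k$ times the same inequality with $h=-d_k$. The linear terms cancel, and we get
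\begin{equation}\label{eq:extra}
E(\zeta_k)\le E(\xi_k)-\lambda_ka_k+\frac{\lambda_k^2+\lambda_k}{4c_0}\|d_k\|^2 .
\end{equation}
If $z_k\in B_{3\rho}$, Assumption \ref{ass}(iii) gives $\|H_k'(z_k)(z_k-\hat\sigma)-r_k\|\le\eta\|r_k\|+(1+\eta)\delta$, and therefore
\[
\langle v_k,z_k-\hat\sigma\rangle\ge(1-\eta)\|r_k\|^2-(1+\eta)\delta\|r_k\| .
\]
By \eqref{eq:step}, $t_k\delta\le t_k\|r_k\|/\tau$ and $t_k\|v_k\|^2\le\bar\mu_0\|r_k\|^2$. So \eqref{eq:upper} at $\zeta_k$ with $h=-t_kv_k$ yields
\begin{equation}\label{eq:grad}
E(\xi_{k+1})\le E(\zeta_k)-c_1t_k\|r_k\|^2 .
\end{equation}
These two estimates lead to the basic properties of the method.

\begin{proposition}\label{prop}
Let $\delta\ge0$, and suppose that Assumption \ref{ass}, \eqref{eq:c1} and \eqref{eq:coupling} hold. Put $c=(1-1/\nu)c_1$. Then $\sigma_k\in B_{2\rho}$ and $z_k\in B_{3\rho}$ for all $k$, and for every $\hat\sigma\in\M$,
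\begin{equation}\label{eq:descent}
a_{k+1}\ge\lambda_ka_k+c\,t_k\|r_k\|^2\ge0,\qquad \sum_ka_k\le E_{\hat\sigma}(\xi_0).
\end{equation}
If $\delta>0$, then $N_\delta$ is finite and
\begin{equation}\label{eq:best}
E_{\hat\sigma}(\xi_{N_\delta})\le E_{\hat\sigma}(\xi_k)\qquad\text{for all }k\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $z_j\in B_{3\rho}$ for all $j<k$. Then \eqref{eq:coupling}--\eqref{eq:grad} give $a_{j+1}\ge\lambda_ja_j+c\,t_j\|r_j\|^2$ for $j<k$, so $a_0,\dots,a_k\ge0$. For $\hat\sigma=\sigma^\dag$ this gives $E(\xi_k)\le c_0\rho^2$. By \eqref{eq:extra} and the first bound in \eqref{eq:coupling}, $E(\zeta_k)\le2c_0\rho^2$. Now \eqref{eq:lower} shows that $\sigma_k\in B_{2\rho}$ and $z_k\in B_{3\rho}$, which completes the induction. The sum in \eqref{eq:descent} telescopes.

Let $\delta>0$. If $t_k\ne0$ then $a_{k+1}\ge c\,t_*\tau^2\delta^2$, so this happens only finitely often and $N_\delta<\infty$. If $t_k=0$, then \eqref{eq:coupling} forces $\lambda_kd_k=0$, so $z_k=\sigma_k$ and $d_{k+1}=0$. If the iteration is continued after sweep $n_\delta$, with any parameters, it therefore repeats the same residual tests at the same point. Thus $\xi_k=\xi_{N_\delta}$ for $k\ge N_\delta$, and \eqref{eq:best} follows from monotonicity.
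\end{proof}

\subsection{Convergence}

We begin with $\delta=0$, under the hypotheses of Proposition \ref{prop}. Below, $C$ and $C_1$ denote constants that do not depend on the indices or on $\hat\sigma$. Put
\[
R_k=\|r_k\|^2+\dots+\|r_{k+I-1}\|^2 .
\]
Since now $t_k\|r_k\|^2\ge t_*\|r_k\|^2$ for all $k$, \eqref{eq:descent} gives $\sum_kR_k<\infty$.

By \eqref{eq:coupling} and \eqref{eq:step}, both $\|\lambda_jd_j\|$ and $\|t_jv_j\|$ are at most $C\|r_j\|$. Hence $\|\zeta_j-\xi_k\|\le C\sqrt{R_k}$ for $k\le j<k+I$. These $I$ steps visit every equation, and the maps $\nabla\Theta^*$ and $H_i$ are Lipschitz. It follows that
\begin{equation}\label{eq:residual}
\|H_i(\sigma_k)-y_i\|\le C\sqrt{R_k}\qquad\text{for all }i\text{ and }k .
\end{equation}
Call $k$ a \emph{record} if $R_k\le R_j$ for all $j\le k$. For such $j$ and $k$, and for $\hat\sigma\in\M$, split $\sigma_k-\hat\sigma$ at $z_j$ and use \eqref{eq:cone} and \eqref{eq:residual}:
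\begin{equation}\label{eq:cross}
|\langle t_jv_j,\sigma_k-\hat\sigma\rangle|\le(1+\eta)\bar\mu_1\|r_j\|\big(\|H_j(\sigma_k)-y_j\|+2\|r_j\|\big)\le C_1R_j .
\end{equation}
As $d_{j+1}=\lambda_jd_j-t_jv_j$, we obtain
\begin{equation}\label{eq:recursion}
|\langle d_{j+1},\sigma_k-\hat\sigma\rangle|\le\lambda_j|\langle d_j,\sigma_k-\hat\sigma\rangle|+C_1R_j .
\end{equation}
This yields a summable bound as soon as
\begin{equation}\label{eq:either}
\text{(a)}\quad\sum_k\lambda_k\|d_k\|<\infty\qquad\text{or}\qquad\text{(b)}\quad\sup_k\lambda_k<\infty .
\end{equation}
Condition (a) is the summability condition of \cite{ZLZ}. Case (b) is an extension and is not needed for their theorem.

\begin{lemma}\label{lem}
Let $\delta=0$, and suppose that Assumption \ref{ass}, \eqref{eq:c1}, \eqref{eq:coupling} and \eqref{eq:either} hold. Then there is a summable sequence $(b_j)$ such that $|\langle d_j,\sigma_k-\hat\sigma\rangle|\le b_j$ whenever $k$ is a record, $1\le j\le k$ and $\hat\sigma\in\M$.
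\end{lemma}

\begin{proof}
In case (a), use $\|\sigma_k-\hat\sigma\|\le4\rho$ in \eqref{eq:recursion} and take $b_{j+1}=4\rho\lambda_j\|d_j\|+C_1R_j$.

In case (b), take $b_0=0$ and $b_{j+1}=\lambda_jb_j+C_1R_j$. The bound follows from \eqref{eq:recursion} by induction, since $d_0=0$. To prove summability, put
\[
w_j=1+\lambda_{j+1}+\lambda_{j+1}\lambda_{j+2}+\cdots\in[1,\infty],
\]
with the convention $0\cdot\infty=0$. Unrolling the recursion for $b_j$, and the one in \eqref{eq:descent} with $\hat\sigma=\sigma^\dag$, gives
\[
\sum_jb_j=C_1\sum_jw_jR_j,\qquad c\,t_*\sum_jw_j\|r_j\|^2\le\sum_ja_j<\infty .
\]
With $L=1+\sup_k\lambda_k$ we have $w_j=1+\lambda_{j+1}w_{j+1}\le Lw_{j+1}$. Therefore
\[
\sum_jw_jR_j\le\sum_{i=0}^{I-1}L^i\sum_jw_{j+i}\|r_{j+i}\|^2<\infty .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:exact}
Under the hypotheses of Lemma \ref{lem}, there is $\sigma^*\in\M$ such that $D_{\xi_k}\Theta(\sigma^*,\sigma_k)\to0$ and $\|\sigma_k-\sigma^*\|\to0$ as $k\to\infty$.
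\end{theorem}

\begin{proof}
Let $k_m$ minimize $R_k$ over $0\le k\le m$, and put $x_m=\sigma_{k_m}$. Each $k_m$ is a record and $R_{k_m}\to0$. After passing to a subsequence, $x_m\rightharpoonup\sigma^*\in B_{2\rho}$. By \eqref{eq:cone} and \eqref{eq:residual}, $H_i'(\sigma^\dag)(x_m-\sigma^\dag)\to0$. Hence $H_i'(\sigma^\dag)(\sigma^*-\sigma^\dag)=0$, and \eqref{eq:cone} gives $H_i(\sigma^*)=y_i$ for every $i$.

For $\hat\sigma\in\M$, the definition \eqref{eq:E} reads
\[
0\le E_{\hat\sigma}(\xi_{k_m})=\Theta(\hat\sigma)-\Theta(x_m)+\langle\xi_0,x_m-\hat\sigma\rangle+\sum_{j=1}^{k_m}\langle d_j,x_m-\hat\sigma\rangle .
\]
Take first $\hat\sigma=\sigma^\dag$. Lemma \ref{lem} shows that $\Theta(x_m)$ is bounded above. So $\Theta(\sigma^*)\le\liminf_m\Theta(x_m)<\infty$, and $\sigma^*\in\M$.

Now take $\hat\sigma=\sigma^*$. Each pairing tends to zero as $m\to\infty$, and the $j$th term of the sum is bounded by $b_j$. By dominated convergence the sum tends to zero, and
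\[
\limsup_mE_{\sigma^*}(\xi_{k_m})\le\Theta(\sigma^*)-\liminf_m\Theta(x_m)\le0 .
\]
The nonincreasing sequence $E_{\sigma^*}(\xi_k)$ thus has infimum $0$. Convergence in norm follows from \eqref{eq:lower}.
\end{proof}

For $\delta=0$ the term $(1+\eta)/\tau$ does not arise in \eqref{eq:grad}. Theorem \ref{th:exact} therefore also holds, with the same proof, if this term is deleted from $c_1$, as it is in \cite[Theorem 3.6]{ZLZ}. We come to the main result.

\begin{theorem}\label{th:main}
Suppose that Assumption \ref{ass} and \eqref{eq:c1} hold, and that for each $\delta>0$ the parameters $\lambda_k^\delta\ge0$ satisfy \eqref{eq:coupling}. Suppose also that they are stable, in the sense that
\begin{equation}\label{eq:stable}
\lambda_k^\delta\to\lambda_k\in[0,\infty)\quad\text{as }\delta\to0,\qquad\text{for each }k,
\end{equation}
and that the exact-data iteration with parameters $\lambda_k$ satisfies (a) or (b) of \eqref{eq:either}. Then there is a solution $\sigma^*\in B_{2\rho}\cap\D(\Theta)$ of \eqref{eq:system} such that
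\[
\lim_{\delta\to0}D_{\xi^\delta_{N_\delta}}\Theta(\sigma^*,\sigma^\delta_{N_\delta})=0,\qquad
\lim_{\delta\to0}\|\sigma^\delta_{N_\delta}-\sigma^*\|=0 .
\]
\end{theorem}

\begin{proof}
We first show by induction that the exact-data iteration is well defined, that it satisfies \eqref{eq:coupling}, and that $\xi_k^\delta\to\xi_k$. Suppose that $\xi_j^\delta\to\xi_j$ for $j\le k$. By \eqref{eq:stable}, $\zeta_k^\delta\to\zeta_k$, so $z_k^\delta\to z_k\in B_{3\rho}$. By continuity, $r_k^\delta\to r_k$ and $v_k^\delta\to v_k$. If $r_k\ne0$, then $t_k^\delta\to t_k$ by \eqref{eq:step}. If $r_k=0$, then $v_k=0$, while $0\le t_k^\delta\le\bar\mu_1$. Either way,
\[
t_k^\delta v_k^\delta\to t_kv_k,\qquad t_k^\delta\|r_k^\delta\|^2\to t_k\|r_k\|^2 .
\]
So $\xi_{k+1}^\delta\to\xi_{k+1}$, and \eqref{eq:coupling} passes to the limit.

Let $\sigma^*$ be given by Theorem \ref{th:exact}. By \eqref{eq:best} and the continuity of $E_{\sigma^*}$,
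\[
\limsup_{\delta\to0}E_{\sigma^*}(\xi^\delta_{N_\delta})\le\lim_{\delta\to0}E_{\sigma^*}(\xi_k^\delta)=E_{\sigma^*}(\xi_k)\qquad\text{for every }k .
\]
Let $k\to\infty$ and apply \eqref{eq:lower}.
\end{proof}

\section{The hypotheses and an example}

\subsection{Conditions on the combination parameters}

The printed statement of \cite[Theorem 3.8]{ZLZ} imposes only \eqref{eq:coupling} on the combination parameters. Its proof, however, rests on \cite[Theorem 3.6]{ZLZ}, which assumes \eqref{eq:either}(a), and on \cite[Lemma 3.7]{ZLZ}, whose proof invokes \eqref{eq:stable}. That lemma also uses the continuity of $H_i'$ at the points $z_k\in B_{3\rho}$. For this reason we stated Assumption \ref{ass}(ii) on $B_{3\rho}$, as in \cite{ZWJ}, where \cite{ZLZ} prints $B_{2\rho}$. Case (a) of Theorem \ref{th:main} is thus the theorem of \cite{ZLZ} with its hypotheses written out. As in that paper, Assumption \ref{ass} is not verified for the power density operators.

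For $I=1$ condition \eqref{eq:either} can be omitted. Indeed $R_j=\|r_j\|^2$ in that case, so the proof of case (b) of Lemma \ref{lem} does not need $L$. For $I\ge2$ we make no claim when both (a) and (b) fail.

Condition \eqref{eq:stable} was used only to obtain $\lambda_k^\delta d_k^\delta\to\lambda_kd_k$. The explicit rule proposed in \cite{ZLZ} satisfies $\lambda_k^\delta\|d_k^\delta\|\le C\delta$. Provided that \eqref{eq:coupling} is enforced, the proof therefore covers this rule, with $\lambda_k=0$. For arbitrary bounded parameters we have the following result.

\begin{corollary}\label{cor}
Suppose that Assumption \ref{ass} and \eqref{eq:c1} hold, that \eqref{eq:coupling} holds for each $\delta>0$, and that $\sup_{k,\delta}\lambda_k^\delta<\infty$. Then every sequence of noise levels tending to $0$ has a subsequence along which $\sigma^\delta_{N_\delta}$ converges to an element of $\M$, in norm and in Bregman distance. If $\M=\{\sigma^\dag\}$, the whole family converges to $\sigma^\dag$ in both senses.
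\end{corollary}

\begin{proof}
A diagonal argument gives a subsequence along which \eqref{eq:stable} holds, and the limits satisfy \eqref{eq:either}(b). The proof of Theorem \ref{th:main} applies along this subsequence. If $\M=\{\sigma^\dag\}$, all these subsequences have the same limit.
\end{proof}

\subsection{Failure of convergence without stability}

We finish by showing that, under Assumption \ref{ass} alone, \eqref{eq:stable} cannot be deleted. Take $I=1$, $\X=\mathbb R^2$, $\Y_0=\mathbb R$ and $\Theta(\sigma)=\frac12|\sigma|^2$, so that $c_0=\frac12$ and $\xi_k=\sigma_k$. For $\sigma=(\alpha,\beta)$ let
\[
H(\sigma)=\alpha/\beta,\qquad y=y^\delta=0,\qquad\rho=10^{-3},\qquad\sigma_0=(\rho,1),\qquad\sigma^\dag=(0,1).
\]
We have
\[
H(\sigma)-H(\bar\sigma)-H'(\bar\sigma)(\sigma-\bar\sigma)=(1-\beta/\bar\beta)\big(H(\sigma)-H(\bar\sigma)\big),
\]
so Assumption \ref{ass} holds with $\eta=0.01$ and $C_H^2=1.1$. Choose $\bar\mu_0=0.6$, $\bar\mu_1=0.5$, $\tau=101$ and $\nu=1.36$. Then $c_1=0.68$, $c_1/\nu=\frac12$, and every nonzero step size equals $\frac12$. A nonzero gradient step subtracts from $z=(\alpha,\beta)$ the vector
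\[
g(z)=\frac{\alpha}{2\beta^2}\Big(1,-\frac\alpha\beta\Big).
\]
This vector is orthogonal to $z$, so the step increases the squared norm by $|g(z)|^2$. Put $G=|g(\sigma_0)|^2=\rho^2(1+\rho^2)/4$, and let $\tau\delta<\rho/4$.

First let all $\lambda_k=0$. Then $\beta_k$ is nondecreasing, so $1\le\beta_k\le1+2\rho$ by Proposition \ref{prop}. Before the iteration stops, $\alpha_{k+1}=(1-1/(2\beta_k^2))\alpha_k$. Hence $0<\alpha_k\le0.51^k\rho$ and $|g(\sigma_k)|^2\le0.51^{2k}G$ for $k\le N_\delta$. Summing gives
\[
|\sigma_{N_\delta}^\delta|^2\le|\sigma_0|^2+1.4\,G .
\]

Next let $\lambda_1=0.2$ and all other $\lambda_k=0$. Then $z_1=\sigma_0-1.2\,g(\sigma_0)=(0.4\rho,\,1+0.6\rho^2)$ and $r_1>0.39\rho>\tau\delta$. Condition \eqref{eq:coupling} holds, because for $k=1$ its left side is $0.12\,G<0.031\rho^2$ and its right side exceeds $0.038\rho^2$. The subsequent steps do not decrease the norm, so
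\[
|\sigma_{N_\delta}^\delta|^2\ge|z_1|^2=|\sigma_0|^2+1.44\,G .
\]

Use the first choice for rational $\delta$ and the second for irrational $\delta$. These parameters satisfy \eqref{eq:coupling}, are bounded, and vanish for $k\ge2$. Nevertheless $\sigma^\delta_{N_\delta}$ has no limit as $\delta\to0$.

\end{document}
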